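# TWO RESULTS ON THE TRAJECTORIES OF DISCONTINUOUS DESCENT VECTOR FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous convex function, bounded from below, on a Banach space of dimension at least two. The convergence theorems of Reich and Zaslavski concern trajectories of descent vector fields of $f$ which need not be continuous. We ask whether such trajectories exist. We prove that, outside a $\sigma$-porous set of fields, no trajectory starts at any point which is not already a minimizer. This holds in the space of all descent fields bounded on bounded sets, and in its subspace of fields of Baire class $\xi$, for each $\xi\ge1$. The descent inequality is essential: we construct a bounded field of Baire class two such that every Baire field at uniform distance less than one from it has a trajectory from any point to any other.

*Mathematics Subject Classification.* 34A36, 34G20, 54E52, 90C25.

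*Key words and phrases.* Baire class, Carathéodory solution, convex function, descent method, porous set.

## 1. Introduction

A continuous descent method minimizes a convex function $f$ on a Banach space $X$ by following a solution of $x'=V(x)$, where the directional derivative $f^0(x,Vx)$ is nowhere positive. Reich and Zaslavski [16, 17] studied a complete metric space $\mathcal A$ of such vector fields. Under mild assumptions on $f$, they showed that most fields in $\mathcal A$ are regular, and that $f$ tends to its infimum along each bounded trajectory of a regular field. No continuity of $V$ is required in [17], and the trajectory is taken as given. This suggests a question: *do most descent fields have any trajectories?*

Here "most" refers to porosity. A subset $E$ of a complete metric space is *porous* if, for some $\alpha\in(0,1)$ and $r_0>0$, every closed ball of radius $r\le r_0$ contains a closed ball of radius $\alpha r$ which misses $E$. Countable unions of porous sets are called *$\sigma$-porous*. They are of the first category.

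We show that when $\dim X\ge2$, most descent fields have no trajectory, however short, outside the set of minimizers. This is not caused by nonmeasurability, since it remains true within each Baire class $\xi\ge1$. Nor is it caused by discontinuity alone. If the descent inequality is dropped, then there is a whole ball of Baire fields each of which has trajectories joining all pairs of points.

For continuous fields, Peano's existence theorem fails in every infinite-dimensional Banach space [11]; see also [12]. Existence for a prescribed initial condition is nevertheless generic [14]. Generic convergence of continuous descent methods was studied further in [1, 2]. For discontinuous fields, existence is well understood in dimension one [7] and is known under structural assumptions on the discontinuities [5, 8]. The closest generic nonexistence theorem known to us is due to Cianfrocca and Modena [9, Theorem A]. It states that for a generic field in $L^1_tL^q_x$ on a torus, $1\le q<\infty$, the continuity equation has no local $L^\infty_tL^{q'}_x$ solution with nonzero initial density. That theorem concerns densities and does not exclude individual trajectories. We know of no earlier generic theorem which excludes them, nor of an existence theorem which survives all small Borel perturbations of the field.

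Section 2 reviews the setting and the known convergence results. Section 3 contains a proposition on scalar differential inclusions and our two theorems (Theorems 3.2 and 3.3). Their proofs occupy Sections 4 and 5.

## 2. Descent vector fields

Throughout, $X$ is a real Banach space and $f:X\to\mathbb R$ is convex, continuous and bounded from below. We write $B(x,r)$ for a closed ball, $1_E$ for an indicator function and $\mu$ for Lebesgue measure on $\mathbb R$. The function $f$ is locally Lipschitzian, and
$$f^0(x,v)=\lim_{h\to0^+}h^{-1}[f(x+hv)-f(x)]$$
is sublinear in $v$.

The space $\mathcal A$ consists of the mappings $V:X\to X$ which are bounded on bounded sets and satisfy $f^0(x,Vx)\le0$ for all $x$. It is complete in the metric
$$\rho(V,W)=\sum_{i=1}^\infty2^{-i}\frac{\rho_i(V,W)}{1+\rho_i(V,W)},\qquad \rho_i(V,W)=\sup_{\|x\|\le i}\|Vx-Wx\|.$$
A field $V\in\mathcal A$ is *regular* if, for each $n$, the function $f^0(x,Vx)$ has a negative upper bound on $\{x:\|x\|\le n,\ f(x)\ge\inf(f)+1/n\}$.

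By a *curve* we mean, as in [17], an indefinite Bochner integral $x:[0,T]\to X$, where $T>0$. For every curve, $f\circ x$ is absolutely continuous, and by [17, Proposition 3.1],
$$(f\circ x)'(t)=f^0(x(t),x'(t))\quad\text{a.e.}\tag{2.1}$$
A curve is a *$\delta$-trajectory* of a mapping $V$ if $\|x'(t)-V(x(t))\|\le\delta$ a.e. When $\delta=0$ it is a *trajectory*.

**Theorem 2.1** ([16]). *If $f$ is Lipschitzian on bounded sets and has a bounded minimizing sequence, then the fields which are not regular form a $\sigma$-porous subset of $\mathcal A$.*

**Theorem 2.2** ([17]). *Let $V\in\mathcal A$ be regular.*

(i) *If a trajectory of $V$ defined on $[0,\infty)$ spends an infinite amount of time in some ball, then $f(x(t))\to\inf(f)$.*

(ii) *Let $f$ be coercive and Lipschitzian on bounded sets, and let $K_0,\epsilon>0$. Then there are $N_0,\delta>0$ such that each $\delta$-trajectory with $\|x(0)\|\le K_0$ satisfies $f(x(t))\le\inf(f)+\epsilon$ at all times $t\ge N_0$ in its domain.*

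Continuous mappings are said to be of *class* $0$. For $1\le\xi\le\omega_1$, a mapping is of *class* $\xi$ if it is the pointwise limit of a sequence of mappings of lower classes. Mappings of class $\omega_1$ are called *Baire mappings*. They are Borel measurable, and if $X$ is separable, then every Borel mapping $X\to X$ is a Baire mapping. We use the following classical facts for $\xi\ge1$ (see [13, §§30–31]).

**B1** Class $\xi$ contains the indicators of open and of closed sets. It is closed under uniform convergence on bounded sets, and a continuous function of finitely many mappings of class $\xi$ is of class $\xi$.

**B2** (Reduction.) If $\phi_1,\dots,\phi_k:X\to\mathbb R$ are of class $\xi$ and $\max_i\phi_i>0$ everywhere, then $X$ can be partitioned into sets $P_i\subset\{\phi_i>0\}$ whose indicators are of class $\xi$.

We also need the following observation.

**B3** If $V:X\to X$ is of class $\xi\ge1$, then so is $x\mapsto f^0(x,Vx)$.

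Indeed, if $V_i\to V$ pointwise, then $i[f(x+V_ix/i)-f(x)]\to f^0(x,Vx)$, because $f$ is locally Lipschitzian.

Denote by $\mathcal A_\xi$ the set of all $V\in\mathcal A$ of class $\xi$. It is closed in $\mathcal A$, and we equip it with the metric $\rho$.

## 3. Existence and nonexistence of trajectories

Along a strictly descending curve, $-f$ can serve as time. This will reduce our problem to a scalar differential inclusion. The next proposition provides an inclusion which offers arbitrarily many, almost equally spaced, velocities at every point and still has no approximate solution of a given duration.

**Proposition 3.1.** *Let $N\ge1$ be an integer and let $\tau>0$. There are open sets $S_1,\dots,S_N\subset\mathbb R$ with the following property. If*
$$g_j(t,w)=\begin{cases}j-1/4,& w-jt\in S_j,\\ j+1/4,& w-jt\notin S_j,\end{cases}$$
*then no absolutely continuous function $w$ on a compact interval of length $\tau$ satisfies*
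$$\min_{1\le j\le N}|w'(t)-g_j(t,w(t))|\le1/8\quad\text{a.e.}\tag{3.1}$$

*Proof.* Define $C_N=0$ and $C_{j-1}=10N^2C_j+8$ for $1\le j\le N$. Fix $\epsilon\in(0,1)$ with $2C_0(N\tau+1)\epsilon<\tau$. For $n\ge1$ and $1\le j\le N$, set
$$p_n=\epsilon2^{-n^2},\qquad G_n=p_n\mathbb Z+(0,p_n^2),\qquad S_j=\bigcup_{n\equiv j\ (\mathrm{mod}\ N)}G_n.$$
For each bounded interval $J$ of length at least $p_n$,
$$p_n^2\le\mu(G_n\cap J)\le2p_n\mu(J).\tag{3.2}$$
Let $E$ be the set of real numbers which, for infinitely many $n$, lie within $9Np_n$ of $\bigcup_{m<n}\partial G_m$. A fixed bounded interval contains $O(1/p_{n-1})$ points of this union, and $\sum p_n/p_{n-1}<\infty$. Hence $\mu(E)=0$ by the Borel–Cantelli lemma.

Suppose that $w$ satisfies (3.1) on an interval $I_0$ of length $\tau$. Let $A_j$ be the set of interior points of $I_0$ at which $w'(t)$ exists and $|w'(t)-g_j(t,w(t))|\le1/8$. These sets are disjoint and cover almost all of $I_0$. Put
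$$w_j(t)=w(t)-jt,\qquad H_j=w_j^{-1}(S_j),\qquad B_j=\bigcup_{i>j}A_i.$$
Then $|w_j'|\le N$ a.e., and $w_j'\le-1/8$ a.e. on $H_j\setminus B_j$. For $I=[a,b]\subset I_0$, a change of variables gives
$$\int_{w_j(a)}^{w_j(b)}1_{S_j}=\int_{I\cap H_j}w_j'\le N\mu(I\cap B_j)-\tfrac18\mu\big((I\cap H_j)\setminus B_j\big).\tag{3.3}$$
The left-hand side is at least $-\mu(S_j\cap w_j(I))$. Therefore
$$\mu(I\cap H_j)\le9N\mu(I\cap B_j)+8\mu(S_j\cap w_j(I)).\tag{3.4}$$

We prove by downward induction on $j=N,\dots,0$ that, for all such $I$,
$$\mu(I\cap B_j)\le C_j\sum_{i>j}\mu(S_i\cap w_i(I)).\tag{3.5}$$
This is clear for $j=N$. Assume it for some $j\ge1$. We claim that the set $Z=A_j\setminus\bigcup_{i\ge j}H_i$ is null.

For $i>j$ we have $w_i'\ne0$ on $A_j$. The derivative of a Lipschitzian function vanishes a.e. on the preimage of a null set, so $A_j\cap w_i^{-1}(E)$ is null. Thus, if $\mu(Z)>0$, there is $t\in Z$ with $w_i(t)\notin S_i\cup E$ for all $i>j$.

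Let $n\equiv j\pmod N$ be large and let $I=[t,t+9p_n]$. Since $t\in A_j\setminus H_j$, we have $w_j'(t)\ge1/8$, and so $w_j(t+9p_n)-w_j(t)\ge p_n$. By (3.2) and (3.3),
$$p_n^2\le N\mu(I\cap B_j).\tag{3.6}$$
For $i>j$, the set $w_i(I)$ lies in the interval with center $w_i(t)$ and length $18Np_n$. As $w_i(t)\notin S_i\cup E$, for large $n$ this interval meets no $G_m$ with $m<n$ and $m\equiv i$. Also $n\not\equiv i$. Hence by (3.2),
$$\mu(S_i\cap w_i(I))\le36Np_n\sum_{m>n}p_m=o(p_n^2).$$
This contradicts (3.5) and (3.6), and proves the claim.

The claim and (3.4) yield
$$\mu(I\cap B_{j-1})\le\mu(I\cap B_j)+\sum_{i\ge j}\mu(I\cap H_i)\le10N^2\mu(I\cap B_j)+8\sum_{i\ge j}\mu(S_i\cap w_i(I)),$$
which completes the induction.

Finally, each $w_i(I_0)$ lies in an interval of length $N\tau+1$. By (3.2) and (3.5) with $j=0$,
$$\tau\le2C_0(N\tau+1)\sum_np_n\le2C_0(N\tau+1)\epsilon<\tau,$$
a contradiction. ◇

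Let $D_n$ be the set of all $x\in B(0,n)$ such that $f(x)\ge\inf(f)+1/n$ and $f$ is $n$-Lipschitzian on $B(x,1/n)$. The union of these sets is the set of all points which do not minimize $f$.

**Theorem 3.2.** *Let $\dim X\ge2$, and let $\mathcal M$ be either $\mathcal A$ or $\mathcal A_\xi$ with $1\le\xi\le\omega_1$. There is a $\sigma$-porous subset $\mathcal E$ of $\mathcal M$ such that each $V\in\mathcal M\setminus\mathcal E$ has the following property: for every $n$ and every $T>0$, there is $\delta>0$ such that no $\delta$-trajectory $x:[0,T]\to X$ of $V$ starts in $D_n$.*

*In particular, every trajectory of $V$ lies in the set of minimizers of $f$. If $f$ does not attain its infimum, then $V$ has no trajectories.*

Thus for most fields in these spaces, both conclusions of Theorem 2.2 already hold at time $0$, provided that $\delta$ in part (ii) is small enough.

**Theorem 3.3.** *Let $\dim X\ge2$. There is a mapping $U:X\to B(0,1)$ of class $2$ with the following property. Let $W:X\to X$ be a Baire mapping such that*
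$$\sup_{x\in X}\|Wx-Ux\|<\beta<1.$$
*Then for any distinct $a,b\in X$ there is a trajectory $x:[0,T]\to X$ of $W$ with*
$$x(0)=a,\qquad x(T)=b,\qquad T\le2\|a-b\|/(1-\beta).$$

The descent inequality imposes no restriction in the interior of the set of minimizers. Suppose that this interior contains a ball $B=B(z,s)$. Then $1_BU\in\mathcal A_2$. If $W\in\mathcal A_\xi$ and $\sup_B\|W-U\|<1/2$, apply Theorem 3.3 to $1_BW+1_{X\setminus B}U$ with $\beta=1/2$. Any two points of $B(z,s/20)$ are joined by a trajectory of length at most $4s/5$. It stays in $B$ and so is a trajectory of $W$. Hence, for such $f$ and for $\xi\ge2$, a nonempty open set of fields in $\mathcal A_\xi$ have nonconstant trajectories.

**Remarks.** (1) Let $f$ be nonconstant. Theorem 3.2 fails for $\xi=0$ in finite dimensions, by Peano's theorem. It also fails for every $\mathcal A_\xi$ when $X=\mathbb R$. Indeed, on an interval where a bounded Borel field has constant sign and is bounded away from zero, separation of variables gives trajectories.

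(2) In Theorem 3.3 the radius $1$ cannot be increased, as $W=0$ shows. Class $2$ cannot be replaced by class $1$. A mapping $U$ of class $1$ has a point of continuity $a$. Choose $m\in X^*$ and $u\in X$ with $m(Ua)=0$ and $m(u)=1$. Near $a$, replace $Ux$ by $Ua-\epsilon u$ if $m(x-a)\ge0$, and by $Ua+\epsilon u$ otherwise. This small perturbation has no trajectory starting at $a$.

(3) Filippov solutions [10] do not restore generic convergence. On the Euclidean plane, let $f(p,q)=|p|+2|q|$ and $Q=(1,3)\times(-1,1)$. Put $V(p,q)=(2-p,-\operatorname{sgn}q)$ at the points of $Q$ with $q\ne0$, and $Vx=-x$ elsewhere. This field is regular and of class $1$. If $W\in\mathcal A$ is Borel and $\|W-V\|\le1/4$ on $Q$, then every Filippov solution of $x'=W(x)$ starting at $(2,0)$ stays in $[7/4,9/4]\times\{0\}$.

In both proofs below we fix $e_1,e_2\in X$ and $m_1,m_2\in X^*$ with $m_i(e_j)=\delta_{ij}$.

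## 4. Proof of Theorem 3.2

We begin with a criterion for porosity.

**Lemma 4.1.** *Let $O\subset X$ be bounded, $E\subset\mathcal M$ and $c,r_0\in(0,1]$. Suppose that for each $V\in E$ and $r\in(0,r_0]$ there is $W\in\mathcal M$ with $\sup_X\|W-V\|\le r$ such that no $V'\in E$ satisfies $\sup_O\|V'-W\|\le cr$. Then $E$ is porous.*

*Proof.* Let $O\subset B(0,i)$. We have $\rho(V,W)\le\sup_X\|V-W\|$, and for $0<t\le1$ the inequality $\rho(V',W)\le2^{-i-1}t$ implies $\rho_i(V',W)\le t$.

Consider a ball of radius $r\le r_0$ in $\mathcal M$. If the concentric ball of radius $r/3$ misses $E$, we are done. Otherwise take $V\in E$ in the smaller ball, and take $W$ corresponding to $V$ and $r/3$. The ball with center $W$ and radius $2^{-i-1}cr/3$ lies in the original ball and misses $E$. ◇

Next we introduce a coordinate transversal to $f$. Fix $n$. Choose $z\in X$ and $\eta>0$ such that $f<\inf(f)+1/(4n)$ at both $z$ and $z'=z+4\eta e_2$. Put $s=\min\{1/(4n^2),\eta/\|m_2\|\}$. Let $O$ be the open $s$-neighborhood of
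$$\{x\in D_n:|m_2(x-z)|\ge2\eta\},$$
and define $O'$ in the same way using $z'$. Each open ball of radius $s$ centered in $D_n$ lies in $O$ or in $O'$. We treat $O$; the same arguments apply to $O'$.

On $O$ we have $f(x)-f(z)\ge1/(2n)$ and $|m_2(x-z)|>\eta$. Choose $\psi\in C^1(\mathbb R)$ with $\psi(t)=1/t$ for $|t|\ge\eta$. For $x\in X$ set
$$y(x)=m_1(x-z)\psi(m_2(x-z)),\qquad e(x)=2n(z-x),\qquad u(x)=m_2(x-z)e_1.$$
For $x\in O$, convexity and direct differentiation give
$$f^0(x,e(x))\le-1,\qquad Dy(x)e(x)=0,\qquad Dy(x)u(x)=1.\tag{4.1}$$
There is $K\ge1$ such that, for all $x\in O$,
$$f^0(x,\cdot)\text{ is }K\text{-Lipschitzian},\qquad \|Dy(x)\|,\ \|e(x)\|,\ \|u(x)\|\le K.\tag{4.2}$$

Let $\mathcal E_0(O)$ be the set of all $V\in\mathcal M$ for which $f^0(x,Vx)$ has no negative upper bound on $O$. For $V\in\mathcal M$, the field $W=V+(r/K)1_Oe$ belongs to $\mathcal M$ and satisfies $f^0(x,Wx)\le-r/K$ on $O$. By Lemma 4.1 with $c=1/(2K^2)$, the set $\mathcal E_0(O)$ is porous. This step is the perturbation argument behind Theorem 2.1.

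For an integer $k\ge1$, let $\mathcal E_k(O)$ be the set of all $V\in\mathcal M$ which satisfy
$$\|Vx\|\le k,\qquad f^0(x,Vx)\le-1/k\qquad(x\in O)\tag{4.3}$$
and have a $\delta$-trajectory $[0,1/k]\to O$ for every $\delta>0$.

**Lemma 4.2.** *The set $\mathcal E_k(O)$ is porous.*

*Proof.* Define the slope of a vector $v$ at $x$ by
$$Q(x,v)=\frac{Dy(x)v}{\max\{-f^0(x,v),\,1/(2k)\}}.$$
By (4.2), there is $L\ge1$, depending only on $K$ and $k$, such that for $x\in O$ the function $Q(x,\cdot)$ is $L$-Lipschitzian and bounded in absolute value by $L$ on $B(0,k+1)$. We verify the hypothesis of Lemma 4.1 with
$$r_0=\frac1{6kK},\qquad c=\frac1{64K^4kL}.$$
Let $V\in\mathcal E_k(O)$ and $0<r\le r_0$. By (4.2) and (4.3), for $x\in O$,
$$\|v-Vx\|\le3r\quad\Longrightarrow\quad\|v\|\le k+1\ \text{ and }\ f^0(x,v)\le-1/(2k).\tag{4.4}$$
Put $\kappa=r/(2K^4k)$ and $\Sigma=[-K^3k\kappa,K^3k\kappa]^2$. For $(a,b)\in\mathbb R^2$, write $V_{a,b}=V+au+be$. If $(a,b)\in\Sigma$, then $\|V_{a,b}-V\|\le r$ on $O$.

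We first show that for each $x\in O$ and $|\theta|\le\kappa$ there is $(a,b)\in\Sigma$ with
$$Q(x,V_{a,b}x)=Q(x,Vx)+\theta.\tag{4.5}$$
Let $p=-f^0(x,Vx)\in[1/k,Kk]$ and $a=\theta p$. By (4.1) and sublinearity, the continuous function $b\mapsto f^0(x,V_{a,b}x)$ decreases at rate at least $1$. At $b=0$ it differs from $-p$ by at most $K^2|a|$. It therefore equals $-p$ for some $b$ with $|b|\le K^2|a|$. Then $(a,b)\in\Sigma$, and (4.5) follows from (4.1).

Choose an integer $N\ge2L/\kappa+1$, and let $g_1,\dots,g_N$ be given by Proposition 3.1 with $\tau=1/(2k^2)$. Define
$$h(x)=\frac{y(x)-(L+\kappa)f(x)}{\kappa},\qquad R(x,v)=\frac{Q(x,v)+L+\kappa}{\kappa},$$
$$\Theta(x,v)=\min_{1\le j\le N}\big|R(x,v)-g_j(-f(x),h(x))\big|.$$
For $x\in O$ we have $R(x,Vx)\in[1,N]$, so $\Theta(x,Vx)\le3/4$. By (4.5), $\Theta(x,V_{a,b}x)=0$ for some $(a,b)\in\Sigma$. Since $\Theta(x,\cdot)$ is $(L/\kappa)$-Lipschitzian on $B(0,k+1)$, there is a finite set $\Sigma_0\subset\Sigma$ such that
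$$\min_{(a,b)\in\Sigma_0}\Theta(x,V_{a,b}x)<1/16\qquad(x\in O).$$

Partition $X$ into sets $P_{a,b}$, $(a,b)\in\Sigma_0$, such that $1/16-1_O(x)\Theta(x,V_{a,b}x)>0$ on $P_{a,b}$. If $\mathcal M=\mathcal A_\xi$, these functions are of class $\xi$ by B1 and B3, and by B2 we may take the indicators $1_{P_{a,b}}$ to be of class $\xi$. Let $W=V_{a,b}$ on $O\cap P_{a,b}$, and $W=V$ off $O$. In view of (4.4), $W\in\mathcal M$. Moreover,
$$\sup_X\|W-V\|\le r,\qquad\Theta(x,Wx)<1/16\quad(x\in O).$$

Suppose that some $V'\in\mathcal E_k(O)$ satisfies $\sup_O\|V'-W\|\le cr$. Let $x:[0,1/k]\to O$ be a $cr$-trajectory of $V'$. Then $\|x'-W(x)\|\le2cr=\kappa/(16L)$ a.e. Consequently,
$$\|x'-V(x)\|\le3r,\qquad\Theta(x,x')\le1/8\quad\text{a.e.}\tag{4.6}$$
By (2.1), (4.2) and (4.4), the function $\phi=-f\circ x$ satisfies $1/(2k)\le\phi'\le K(k+1)$ a.e. It is thus a bi-Lipschitzian map onto an interval of length at least $\tau$. The function $w=h\circ x\circ\phi^{-1}$ is Lipschitzian, and
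$$w'(\phi(t))=\frac{Dy(x(t))x'(t)+(L+\kappa)\phi'(t)}{\kappa\phi'(t)}=R(x(t),x'(t))\quad\text{a.e.}$$
By (4.6), $w$ satisfies (3.1). This contradicts Proposition 3.1. ◇

Let $\mathcal E$ be the union of the sets $\mathcal E_k(O)$ and $\mathcal E_k(O')$ over all $n\ge1$ and $k\ge0$. It is $\sigma$-porous.

Let $V\in\mathcal M\setminus\mathcal E$, $n$ and $T>0$ be given, and let $M$ bound $\|V\|$ on $O\cup O'$. Since $V\notin\mathcal E_0(O)\cup\mathcal E_0(O')$, we can choose $k$ such that (4.3) holds on $O\cup O'$ and $1/k<\min\{T,s/(M+1)\}$. If $\delta\le1$, a $\delta$-trajectory starting in $D_n$ stays in $O$, or stays in $O'$, during $[0,1/k]$. Since $V\notin\mathcal E_k(O)\cup\mathcal E_k(O')$, there is no such $\delta$-trajectory when $\delta$ is small.

In particular, each trajectory of $V$ starts at a minimizer. By (2.1), it remains in the set of minimizers. Theorem 3.2 is proved. ◇

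## 5. Proof of Theorem 3.3

Near every segment, the field $U$ will point along that segment on most of a thin tube. In such a tube we find a curve which solves $x'=W(x)$ except on some gaps, and then we fill the gaps by repeating the construction.

Lemma 5.2 below is a Lusin type theorem in the spirit of Alberti [3]; for related statements about curves in $\mathbb R^n$, see [4]. The use of Gaussian measures in place of Lebesgue measure follows [15]. Iterated filling of gaps is familiar from analysis on metric spaces [6].

*Construction of $U$.* There are continuous mappings $v_n:X\to B(0,1)$, $n\ge1$, with the following property.

**(P)** The pairs $(a,b)$, $a\ne b$, for which some $v_n$ equals $(b-a)/\|b-a\|$ on the segment $[a,b]$ are dense in $X\times X$.

If $X$ is separable, take constant mappings with values dense in the unit sphere. Otherwise, let $(a_\iota,b_\iota)$ be a dense family of pairs of distinct points, indexed by the ordinals less than the density character of $X$. Fix $n$. By Riesz's lemma, choose recursively $z_\iota$ of norm $2/n$ at distance at least $1/n$ from the closed span of $a_\iota$, $b_\iota$ and all $a_{\iota'},b_{\iota'},z_{\iota'}$ with $\iota'<\iota$. This span is proper because its density character is smaller than that of $X$. The segments $[a_\iota,b_\iota]+z_\iota$ are at mutual distances at least $1/n$, so we may put
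$$v_n(x)=\sum_\iota\max\big\{0,\,1-3n\operatorname{dist}(x,[a_\iota,b_\iota]+z_\iota)\big\}\frac{b_\iota-a_\iota}{\|b_\iota-a_\iota\|}.$$

Let $\pi=(m_1,m_2):X\to\mathbb R^2$. Let the sequence $(n_k,p_k,q_k)$ take each value in $\mathbb N\times\mathbb Q^2\times\mathbb Q^2$ infinitely often. Denote by $R_k$ the closed $r_k$-neighborhood of $[p_k,q_k]$ in the plane, and by $R_k'$ its open $2r_k$-neighborhood. Here $r_k\in(0,1/k)$ are chosen inductively so that $\operatorname{area}(R_j')\le2^{-j}r_k^2$ whenever $k<j$. The sets
$$C_k=R_k\setminus\bigcup_{j>k}R_j'$$
are compact and pairwise disjoint, and $\operatorname{area}(R_k\setminus C_k)\le2^{-k}r_k^2$. By Fubini's theorem, the Borel set
$$Z_k=\big\{\omega\in\mathbb R^2:|\omega|\le r_k,\ \mu\{t\in[0,1]:p_k+t(q_k-p_k)+\omega\notin C_k\}\le2^{-k}\big\}\tag{5.1}$$
has positive area. Define
$$Ux=\sum_{k=1}^\infty1_{C_k}(\pi x)\,v_{n_k}(x).$$
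Then $\|U\|\le1$. The partial sums are of class $1$, so $U$ is of class $2$.

From now on, $W$ is a Baire mapping and $\alpha:=\sup_X\|W-U\|<\beta<1$. In particular, $\|W\|\le2$.

*A measure.* The mapping $W$ is obtained from countably many continuous mappings by iterated pointwise limits. Each finite subset of $X$ lies in a closed separable subspace $Y$ invariant under these continuous mappings, and then $W(Y)\subset Y$.

Given such a subspace $Y$ and a countable dense set $D=\{d_i\}\subset Y$, let $\nu$ be the distribution of $\sum_i2^{-i}(1+\|d_i\|)^{-1}\zeta_id_i$, where the $\zeta_i$ are independent standard Gaussian variables. Translations by multiples of elements of $D$ preserve $\nu$-null sets. Hence $\nu$ is positive on every ball of $Y$. By Fubini's theorem, for each Borel set $N\subset Y$ and each $d\in D$,
$$\nu(N)=0\iff\mu\{t:x+td\in N\}=0\ \text{ for }\nu\text{-a.e. }x.\tag{5.2}$$
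The analogous statement holds for planes spanned by two elements of $D$.

Call a Borel set $G\subset Y$ *thick* if, for all $x\in G$ and $d\in D$, zero is a density point of $\{t:x+td\in G\}$. Finite unions of thick sets are thick.

**Lemma 5.1.** *Each Borel set $B\subset Y$ has a thick subset $G$ with $\nu(B\setminus G)=0$.*

*Proof.* Let $N_0$ be the Borel set of those $x\in B$ for which, for some $d\in D$, zero is not a density point of $\{t:x+td\in B\}$. It is $\nu$-null by Lebesgue's density theorem and (5.2). Put
$$N_{i+1}=N_i\cup\{x:\mu\{t:x+td\in N_i\}>0\text{ for some }d\in D\}.$$
All these sets are Borel, and they are null by (5.2). Let $G=B\setminus\bigcup_iN_i$. For $x\in G$ and $d\in D$, the sets $\{t:x+td\in G\}$ and $\{t:x+td\in B\}$ differ by a null set. Hence $G$ is thick. ◇

For a curve $\gamma:[0,T]\to X$ and a measurable set $A\subset[0,T]$, write
$$\Delta(\gamma,A)=\int_0^T\|\gamma'-1_AW(\gamma)\|\,dt.$$

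**Lemma 5.2.** *Let $K\subset Y$ be compact, let $W|_K$ be continuous, and let $G\subset K$ be thick. Let $\gamma_0:[0,T]\to Y$ be a curve, $A_0$ a measurable set with $\gamma_0(A_0)\subset G$, and $\eta>0$. Then there are a curve $\gamma:[0,T]\to Y$ with the same endpoints and a compact set $A\subset A_0$ such that*
$$\gamma'=W(\gamma)\ \text{ a.e. on }A,\qquad\Delta(\gamma,A)\le\Delta(\gamma_0,A_0)+\eta.$$

*Proof.* We first describe one correction of a pair $(\gamma,A)$ with $\gamma(A)\subset G$. Fix $\theta\in(0,1/2)$. Let $t\in A\cap(0,T)$ be a density point of $A$ and a Lebesgue point of $\gamma'$. Choose $d\in D$ with $\|d-W(\gamma(t))\|<\theta$. Then $\|d\|\le3$.

Let $I=[t,t+h]$ and $I'=[t,t+(1-\theta)h]$. Put $\tilde\gamma(s)=\gamma(t)+(s-t)d$ on $I'$, and let $\tilde\gamma$ be affine on the rest of $I$, with $\tilde\gamma(t+h)=\gamma(t+h)$. By the choice of $t$, the thickness of $G$ and the continuity of $W|_K$, the following hold for all small $h>0$:

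- $\int_{I\setminus A}\|\gamma'-d\|\le\theta h$;
- there is a compact set $A_I\subset I'\cap A$ with $\tilde\gamma(A_I)\subset G$ and $\mu(I\setminus A_I)\le2\theta h$;
- $\|W(\gamma)-d\|\le\theta$ on $I\cap A$, and $\|W(\tilde\gamma)-d\|\le\theta$ on $A_I$.

Put $E_I=\int_{I\cap A}\|\gamma'-W(\gamma)\|$. Since $\tilde\gamma'-d$ vanishes on $I'$ and is constant on $I\setminus I'$,
$$\int_I\|\tilde\gamma'-d\|=\Big\|\int_I(\gamma'-d)\Big\|\le\int_I\|\gamma'-d\|\le E_I+2\theta h.$$
It follows that
$$\int_I\|\tilde\gamma'-\gamma'\|\le2E_I+4\theta h,\qquad\int_I\|\tilde\gamma'-1_{A_I}W(\tilde\gamma)\|\le E_I+9\theta h.$$

By Vitali's covering theorem, finitely many disjoint intervals of this kind cover $A$ up to a set of measure at most $\theta T$. Make the correction on each of them, put $\tilde\gamma=\gamma$ elsewhere, and let $\tilde A=\bigcup A_I$. Then $\tilde A\subset A$ is compact and $\tilde\gamma(\tilde A)\subset G$. Discarding the uncovered part of $A$ increases $\Delta$ by at most $2\theta T$. Thus
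$$\|\tilde\gamma'-W(\tilde\gamma)\|\le\theta\ \text{ a.e. on }\tilde A,\qquad\Delta(\tilde\gamma,\tilde A)\le\Delta(\gamma,A)+11\theta T,\tag{5.3}$$
$$\int_0^T\|\tilde\gamma'-\gamma'\|\le2\int_A\|\gamma'-W(\gamma)\|+4\theta T.\tag{5.4}$$

Starting from $(\gamma_0,A_0)$, apply this correction successively with numbers $\theta_1,\theta_2,\dots$ such that $11T\sum\theta_j\le\eta$. We obtain pairs $(\gamma_j,A_j)$. By (5.3) and (5.4),
$$\int_0^T\|\gamma_{j+1}'-\gamma_j'\|\le(2\theta_j+4\theta_{j+1})T\qquad(j\ge1).$$
Hence $\gamma_j$ converges uniformly to a curve $\gamma$, and $\gamma_j'\to\gamma'$ in $L^1$. Let $A=\bigcap_jA_j$. For $t\in A$, all the points $\gamma_j(t)$ lie in $K$, so $W(\gamma_j(t))\to W(\gamma(t))$. Therefore $1_{A_j}W(\gamma_j)\to1_AW(\gamma)$ pointwise and boundedly. Both assertions now follow from (5.3). ◇

**Lemma 5.3.** *Let $a,b\in X$ and $\ell=\|a-b\|>0$. There are a curve $\gamma:[0,T]\to X$ from $a$ to $b$ and a compact set $A\subset[0,T]$ such that*
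$$\mu(A)\le2\ell,\qquad\gamma'=W(\gamma)\ \text{ a.e. on }A,\qquad\int_{[0,T]\setminus A}\|\gamma'\|\le\beta\ell.$$

*Proof.* Choose $\epsilon\in(0,1/2)$ with $(\alpha+3\epsilon)(1+2\epsilon)+5\epsilon\le\beta$. By (P), the continuity of the $v_n$ and the density of $\pi^{-1}(\mathbb Q^2)$, there are distinct points $a',b'\in\pi^{-1}(\mathbb Q^2)$ within $\epsilon\ell$ of $a,b$, respectively, an index $n$ and $s\in(0,\epsilon\ell)$ such that
$$\|v_n-v\|<\epsilon\ \text{ on the }s\text{-neighborhood of }[a',b'].\tag{5.5}$$
Here $v=(b'-a')/\ell'$ and $\ell'=\|b'-a'\|\le(1+2\epsilon)\ell$.

Write $J\omega=\omega_1e_1+\omega_2e_2$ for $\omega\in\mathbb R^2$. Choose $k$ with $(n_k,p_k,q_k)=(n,\pi a',\pi b')$, so large that $2^{-k}<\epsilon$ and $\|J\omega\|<s/2$ on $Z_k$. Take $Y$, $D$ and $\nu$ as above, with $a',v,e_1,e_2\in D$.

The set
$$P=\{x\in Y:\|x-a'\|<s,\ \pi(x-a')\in Z_k\}$$
has positive $\nu$-measure. Indeed, for all $x$ in a small ball of $Y$ about $a'$, it contains $x-J\pi(x-a')+JZ_k$. This set has positive area in the plane $x+\operatorname{span}\{e_1,e_2\}$, so the planar version of (5.2) applies.

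By Lusin's theorem and Lemma 5.1, there are increasing sequences of compact sets $K_i$ and thick sets $G_i\subset K_i$ such that $W|_{K_i}$ is continuous and $\nu(\bigcup_iG_i)=1$. By (5.2), there is $x_0\in P$ such that $x_0+tv\in\bigcup_iG_i$ for a.e. $t$. Put $\gamma_0(t)=x_0+tv$ for $0\le t\le\ell'$. In view of (5.1), for large $i$ the set
$$A_0=\{t:\gamma_0(t)\in G_i,\ \pi\gamma_0(t)\in C_k\}$$
has measure at least $(1-2\epsilon)\ell'$. On $A_0$ we have $U(\gamma_0)=v_n(\gamma_0)$, so $\|\gamma_0'-W(\gamma_0)\|\le\alpha+\epsilon$ by (5.5). Hence $\Delta(\gamma_0,A_0)\le(\alpha+3\epsilon)\ell'$.

Apply Lemma 5.2 with $\eta=\epsilon\ell$. The resulting set $A$ has measure at most $\ell'\le2\ell$, and the length of the resulting curve off $A$ equals $\Delta(\gamma,A)$. Join its endpoints to $a$ and $b$ by segments, each of length at most $2\epsilon\ell$. The total length off $A$ is then at most $(\alpha+3\epsilon)\ell'+5\epsilon\ell\le\beta\ell$. ◇

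*Filling the gaps.* Let $\ell=\|a-b\|>0$. We construct curves $\gamma_j:[0,1]\to X$ from $a$ to $b$, increasing compact sets $F_j\subset[0,1]$, and integrable functions $\lambda_j\ge0$ vanishing off $F_j$, such that
$$\gamma_j'=\lambda_jW(\gamma_j)\ \text{ a.e. on }F_j,\qquad\int_{[0,1]\setminus F_j}\|\gamma_j'\|\le\beta^j\ell.\tag{5.6}$$
Begin with the affine curve $\gamma_0$, $F_0=\{0,1\}$ and $\lambda_0=0$.

Given the $j$th stage, keep $\gamma_j$ and $\lambda_j$ on $F_j$. For each component $I=(s,t)$ of $[0,1]\setminus F_j$, let $\ell_I=\|\gamma_j(t)-\gamma_j(s)\|$. Then $\sum_I\ell_I\le\beta^j\ell$. If $\ell_I=0$, let $\gamma_{j+1}$ be constant on $[s,t]$. Otherwise insert the curve from $\gamma_j(s)$ to $\gamma_j(t)$ given by Lemma 5.3, reparametrized affinely on $[s,t]$. Add to $F_j$ the points of $I$ corresponding to its set $A$, and at these points let $\lambda_{j+1}$ be the derivative of the reparametrization. The resulting set $F_{j+1}$ is compact, since its complement in $[0,1]$ is a union of open sets.

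Each inserted curve has length at most $5\ell_I$. The new derivative is therefore integrable, and it has the same integral over each $I$ as the old one. So $\gamma_{j+1}$ is a curve and (5.6) holds for $j+1$. Moreover,
$$\int_0^1\|\gamma_{j+1}'-\gamma_j'\|\le6\beta^j\ell,\qquad\int_0^1|\lambda_{j+1}-\lambda_j|\le2\beta^j\ell.$$
Thus $\gamma_j$ converges uniformly to a curve $\gamma$ from $a$ to $b$, while $\gamma_j'\to\gamma'$ and $\lambda_j\to\lambda$ in $L^1$. Since $\gamma=\gamma_j$ on $F_j$, (5.6) gives $\int_0^1\|\gamma_j'-\lambda_jW(\gamma)\|\le\beta^j\ell$. Hence $\gamma'=\lambda W(\gamma)$ a.e.

Put $\phi(s)=\int_0^s\lambda$ and $T=\phi(1)\le2\ell/(1-\beta)$. Because $\|\gamma(s)-\gamma(s')\|\le2|\phi(s)-\phi(s')|$, we have $T>0$ and $\gamma=x\circ\phi$ for a Lipschitzian mapping $x:[0,T]\to X$. The mapping $W\circ x$ is bounded, Borel and separably valued. A change of variables gives
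$$\int_0^{\phi(s)}W(x(t))\,dt=\int_0^s\lambda W(\gamma)=x(\phi(s))-a\qquad(0\le s\le1).$$
Since $\phi$ maps $[0,1]$ onto $[0,T]$, the mapping $x$ is a trajectory of $W$ from $a$ to $b$. Theorem 3.3 is proved. ◇

## References

[1] S. Aizicovici, S. Reich and A. J. Zaslavski, *Most continuous descent methods converge*, Arch. Math. Vol. 85 (2005), 268–277.

[2] S. Aizicovici, S. Reich and A. J. Zaslavski, *Minimizing convex functions by continuous descent methods*, Electron. J. Differential Equations Vol. 2010 (2010), No. 19, 1–7.

[3] G. Alberti, *A Lusin type theorem for gradients*, J. Funct. Anal. Vol. 100 (1991), 110–118.

[4] G. Alberti and A. Marchese, *On the differentiability of Lipschitz functions with respect to measures in the Euclidean space*, Geom. Funct. Anal. Vol. 26 (2016), 1–66.

[5] F. Ancona and A. Bressan, *Patchy vector fields and asymptotic stabilization*, ESAIM Control Optim. Calc. Var. Vol. 4 (1999), 445–471.

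[6] D. Bate and S. Li, *Differentiability and Poincaré-type inequalities in metric measure spaces*, Adv. Math. Vol. 333 (2018), 868–930.

[7] P. Binding, *The differential equation $\dot x=f\circ x$*, J. Differential Equations Vol. 31 (1979), 183–199.

[8] A. Bressan, *Unique solutions for a class of discontinuous differential equations*, Proc. Amer. Math. Soc. Vol. 104 (1988), 772–778.

[9] F. Cianfrocca and S. Modena, *On some typicality and density results for nonsmooth vector fields and the associated ODE and continuity equation*, J. Differential Equations Vol. 469 (2026), 114387.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, Dordrecht, 1988.

[11] A. N. Godunov, *Peano's theorem in Banach spaces*, Funct. Anal. Appl. Vol. 9 (1975), 53–55.

[12] P. Hájek and M. Johanis, *On Peano's theorem in Banach spaces*, J. Differential Equations Vol. 249 (2010), 3342–3351.

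[13] K. Kuratowski, *Topology*, Vol. I, Academic Press, New York, 1966.

[14] A. Lasota and J. A. Yorke, *The generic property of existence of solutions of differential equations in Banach space*, J. Differential Equations Vol. 13 (1973), 1–12.

[15] R. R. Phelps, *Gaussian null sets and differentiability of Lipschitz map on Banach spaces*, Pacific J. Math. Vol. 77 (1978), 523–531.

[16] S. Reich and A. J. Zaslavski, *The set of divergent descent methods in a Banach space is $\sigma$-porous*, SIAM J. Optim. Vol. 11 (2001), 1003–1018.

[17] S. Reich and A. J. Zaslavski, *Two convergence results for continuous descent methods*, Electron. J. Differential Equations Vol. 2003 (2003), No. 24, 1–11.
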